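\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{\Alph{assump}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the error bound for\\ quantization based importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frikha and Sagna approximate the optimal mean translation in importance sampling by minimizing a quantized second moment. Their main theorem bounds the resulting error by a power of the mean quantization error. We derive this bound, under weaker assumptions, from log-concavity and the inequality $e^{t}\geq 1+t+t_{+}^{2}/2$. The exact and quantized problems are compared at a single value of the parameter. No Hessian, no uniform convergence and no preliminary consistency result is needed.

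The theorem also asserts the local convergence of the Newton-Raphson algorithm. We prove this under the two conditions on the quantized Hessian that the original proof uses, and show by examples that neither can be omitted.
\end{abstract}

\section*{Introduction}

Consider the Monte Carlo computation of $\E[F(X)]$, where $X$ has a positive density $p$ on $\R^{d}$. Importance sampling by mean translation replaces $F(X)$ by $F(X+\theta)p(X+\theta)/p(X)$. The mean is unchanged, and the second moment becomes
\[
Q(\theta)=\E[q(\theta,X)],\qquad q(\theta,x):=F^{2}(x)\frac{p(x)}{p(x-\theta)} .
\]
The best translation is the minimizer $\theta^{*}$ of $Q$.

Arouna \cite{Ar} and Lemaire and Pag\`es \cite{LP} compute $\theta^{*}$ by stochastic approximation. For Gaussian $X$, Jourdain and Lelong \cite{JL} minimize a sample average instead. Frikha and Sagna \cite{FS} replace the sample by an optimal $N$-quantization $\hX$ of $X$, and compute the minimizer $\hth^{N}$ of the finite sum $\hQ_{N}(\theta):=\E[q(\theta,\hX)]$ by the Newton-Raphson algorithm. Their main result is \cite[Theorem 2.4]{FS} (we refer throughout to the arXiv version). For a strictly log-concave $p$ with $Dp/p$ H\"older of order $\alpha$, and under further assumptions recalled in Section 2, it states that the algorithm converges locally and that
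\begin{equation}\label{rate}
|\hth^{N}-\theta^{*}|=O\big(\|X-\hX\|_{2}^{\alpha}\big),\qquad N\to\infty .
\end{equation}
Their proof has four stages. It differentiates $Q$ twice, proves that $\hth^{N}\to\theta^{*}$, bounds $D\hQ_{N}-DQ$ uniformly on balls, and finally compares the Newton steps of $Q$ and $\hQ_{N}$.

General stability theory shortens the last stage: see Shapiro \cite{Sh}, Bonnans and Shapiro \cite[Chapter 4]{BS} and the convexity lemma of Hjort and Pollard \cite{HP}. Bras \cite{Br} follows a related route for empirical measures. One still has to establish quadratic growth of $Q$, estimate the perturbation uniformly near $\theta^{*}$, and show that $\hth^{N}$ lies where these estimates hold. It is well known that a global lower bound for the approximate criterion makes these steps unnecessary. Such a bound follows from strong convexity, which holds in the Gaussian case \cite{JL}, or from a control of third derivatives, as in Bach \cite{Ba}. Neither is assumed in \cite{FS}.

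The observation of this note is that log-concavity alone supplies a global lower bound. The function $q(\cdot,x)$ lies above the exponential of an affine function which touches it at $\theta^{*}$, and the exponential provides the curvature. This reduces \eqref{rate} to the quantization error of the single function $D_{\theta}q(\theta^{*},\cdot)$. We obtain \eqref{rate} in the full generality of \cite{FS}, and do not need second derivatives of $p$, convexity of $F$ or stationarity of the quantizers.

The assertion about the algorithm needs a correction. Its proof in \cite{FS} uses that $D^{2}\hQ_{N}$ is continuous and invertible at $\hth^{N}$. The stated assumptions do not guarantee either property for every $N$, and the assertion is false if either is dropped. We therefore make both explicit. Continuity holds as soon as $p$ is of class $C^{2}$, and we prove that invertibility is automatic for large $N$.

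Section 1 contains the one quantization estimate that we need. Section 2 proves the theorem, without using any result of the papers above. Section 3 gives examples and the two counterexamples.

\section{A result on quantization}

Fix $\alpha\in(0,1]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{2}$ for the norm of $L^{2}(\mathbb{P})$, and $t_{+}=\max(t,0)$. For each $N\geq1$, let $\Gamma_{N}\subset\R^{d}$ be a nonempty finite grid, let $\hX=\hX^{N}$ be a nearest neighbour projection of $X$ on $\Gamma_{N}$, and put $e_{N}:=\|X-\hX\|_{2}$.

\begin{assump}\label{A}
$\E[e^{M|X|}]<\infty$ for every $M>0$, and $e_{N}\to0$.
\end{assump}

For $L^{2}$-optimal grids of size $N$ the second condition is automatic: compare with the first $N$ terms of a dense sequence and use dominated convergence.

\begin{defn}
A scalar or vector valued function $f$ on $\R^{d}$ belongs to $\cH$ if there is a constant $C$ such that, for all $r\geq0$ and $|x|,|y|\leq r$,
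\[
|f(x)|\leq Ce^{Cr}\quad\text{and}\quad|f(x)-f(y)|\leq Ce^{Cr}|x-y|^{\alpha}.
\]
\end{defn}

A similar class appears in \cite{JL}. Clearly $\cH$ is stable under sums and products and contains the $\alpha$-H\"older functions. It contains the Lipschitz functions, since $|x-y|\leq(2r)^{1-\alpha}|x-y|^{\alpha}$, and their exponentials, since $|e^{a}-e^{b}|\leq e^{\max(a,b)}|a-b|$. The following is a version of the usual quadrature bound (compare \cite[Section 1.3]{FS}).

\begin{prop}[Quadrature error]\label{quad}
Under Assumption \ref{A}, every $f\in\cH$ satisfies $\E|f(\hX)-f(X)|=O(e_{N}^{\alpha})$.
\end{prop}

\begin{proof}
Let $a$ be a point of $\Gamma_{N}$ of least norm. Then $|a|\leq\|\hX\|_{2}\leq c:=\|X\|_{2}+\sup_{k}e_{k}$, and the nearest neighbour rule gives $|\hX|\leq|X|+|X-a|\leq2|X|+c$. Take $r=2|X|+c$ in the definition. By the Cauchy-Schwarz and Jensen inequalities,
\[
\E|f(\hX)-f(X)|\leq C\,\E\big[e^{C(2|X|+c)}|X-\hX|^{\alpha}\big]\leq C\big\|e^{C(2|X|+c)}\big\|_{2}\;e_{N}^{\alpha}.\qedhere
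\]
\end{proof}

\section{Convergence of quantized importance sampling}

\subsection{The optimal translation}

\begin{assump}\label{B}
The density $p$ is positive, differentiable, strictly log-concave and tends to $0$ at infinity. The function $s:=Dp/p$ satisfies $|s(x)-s(y)|\leq L|x-y|^{\alpha}$ for all $x,y\in\R^{d}$.
\end{assump}

\begin{assump}\label{C}
The real function $F$ belongs to $\cH$ and is not identically zero.
\end{assump}

Assumptions \ref{A}, \ref{B} and \ref{C} hold in the setting of \cite[Theorem 2.4]{FS}. There the grids are optimal, $X$ has all exponential moments, and $F$ is positive, convex and Lipschitz. The density is positive almost everywhere, hence everywhere because $\{p>0\}$ is convex, and it is assumed to have the other properties in Assumption \ref{B}. It is also required to be twice differentiable, with
\begin{equation}\label{extra}
|Dp|/p=O(|x|^{\alpha})\ \text{ at infinity},\qquad |D^{2}p|/p\leq C\big(|x|^{2\alpha}+|x|^{\alpha-1}\big).
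\end{equation}
We shall not need to assume \eqref{extra}.

The first part of the next proposition is standard \cite{LP,FS}.

\begin{prop}\label{exist}
Let Assumptions \ref{A}, \ref{B} and \ref{C} hold.
\begin{itemize}
\item[(i)] $Q$ is finite and has a unique minimizer $\theta^{*}$. Likewise $\hQ_{N}$ has a unique minimizer $\hth^{N}$, unless $F(\hX)=0$ a.s.
\item[(ii)] Put $w(x):=q(\theta^{*},x)$, $Z(x):=s(x-\theta^{*})$ and $G:=wZ$. Then $w,G\in\cH$, and
\[
\E[G(X)]=0,\qquad \kappa:=\min_{|u|=1}\E\big[\ip{G(X)}{u}_{+}\big]>0 .
\]
\end{itemize}
\end{prop}

\begin{proof}
(i) Write $q(\theta,\cdot)=F^{2}e^{\ell_{\theta}}$, with $\ell_{\theta}(x)=\log p(x)-\log p(x-\theta)$. The function $\ell_{\theta}$ is Lipschitz, because $|D\ell_{\theta}(x)|=|s(x)-s(x-\theta)|\leq L|\theta|^{\alpha}$. So for $\theta$ in a bounded set, $q(\theta,x)$ and $D_{\theta}q(\theta,x)=q(\theta,x)s(x-\theta)$ are dominated by some $Ce^{C|x|}$. Hence $Q$ is finite and can be differentiated under the expectation.

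Whenever $F(x)\neq0$, the function $q(\cdot,x)$ is strictly convex and tends to infinity at infinity. As $F$ is continuous and $p>0$, we have $\mathbb{P}(F(X)\neq0)>0$. Thus $Q$ is strictly convex and, by Fatou's lemma, tends to infinity, so it has a unique minimizer. The same argument applies to $\hQ_{N}$.

(ii) The functions $w$ and $G$ are products of $F$, $e^{\ell_{\theta^{*}}}$ and $Z$, which belong to $\cH$. Also $\E[G(X)]=DQ(\theta^{*})=0$. Let $|u|=1$. By strict log-concavity, $\ip{Z}{u}$ is strictly decreasing in the direction $u$. So the continuous function $\ip{G}{u}$ does not vanish identically on the nonempty open set $\{w>0\}$. Therefore the centred variable $\ip{G(X)}{u}$ is not a.s.\ zero, and its positive part has a positive mean. This mean is continuous in $u$, whence $\kappa>0$.
\end{proof}

\subsection{The error bound}

Set
\[
\delta_{N}:=\E|G(\hX)-G(X)|,\qquad m_{N}:=\E[w(\hX)] .
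\]
Since $t\mapsto t_{+}$ is $1$-Lipschitz, Proposition \ref{exist}(ii) gives, for every unit vector $u$,
\begin{equation}\label{transfer}
\E\big[\ip{G(\hX)}{u}\big]\geq-\delta_{N},\qquad \E\big[\ip{G(\hX)}{u}_{+}\big]\geq\kappa-\delta_{N}.
\end{equation}

\begin{prop}[Distance between the minimizers]\label{key}
Let Assumptions \ref{A}, \ref{B} and \ref{C} hold. If $\delta_{N}<\kappa$, then $\hth^{N}$ is well defined and
\[
|\hth^{N}-\theta^{*}|\leq\frac{2m_{N}\,\delta_{N}}{(\kappa-\delta_{N})^{2}} .
\]
\end{prop}

\begin{proof}
By \eqref{transfer}, $F(\hX)$ is not a.s.\ zero, so $\hth^{N}$ is well defined and $m_{N}>0$. Write $\hth^{N}=\theta^{*}+tu$ with $t\geq0$ and $|u|=1$. The concave function $\log p$ lies below its tangent plane at $x-\theta^{*}$, and $e^{z}\geq1+z+z_{+}^{2}/2$ for every real $z$. Hence
\[
q(\hth^{N},x)\geq w(x)\,e^{t\ip{Z(x)}{u}}\geq w(x)+t\ip{G(x)}{u}+\frac{t^{2}}{2}\,w(x)\ip{Z(x)}{u}_{+}^{2}.
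\]
Put $x=\hX$ and take expectations. By the Cauchy-Schwarz inequality,
\[
\E\big[w(\hX)\ip{Z(\hX)}{u}_{+}^{2}\big]\geq\frac{1}{m_{N}}\Big(\E\big[\ip{G(\hX)}{u}_{+}\big]\Big)^{2}.
\]
The minimality of $\hth^{N}$ and \eqref{transfer} now yield
\[
0\geq\hQ_{N}(\hth^{N})-\hQ_{N}(\theta^{*})\geq-t\,\delta_{N}+t^{2}\,\frac{(\kappa-\delta_{N})^{2}}{2m_{N}},
\]
which is the required bound on $t$.
\end{proof}

If $p$ is twice differentiable, so is the finite sum $\hQ_{N}$. We then write $H_{N}:=D^{2}\hQ_{N}$, and the Newton-Raphson algorithm reads
\begin{equation}\label{newton}
\hth_{n+1}=T(\hth_{n}),\qquad T(\theta):=\theta-H_{N}(\theta)^{-1}D\hQ_{N}(\theta).
\end{equation}
Note that $T$ cannot be defined on a ball centred at $\hth^{N}$ unless $H_{N}(\hth^{N})$ is invertible.

\begin{thm}\label{main}
Let Assumptions \ref{A}, \ref{B} and \ref{C} hold.
\begin{itemize}
\item[(i)] The minimizer $\hth^{N}$ is well defined for all large $N$ (for every $N$ if $F>0$), and
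\[
|\hth^{N}-\theta^{*}|=O\big(\|X-\hX\|_{2}^{\alpha}\big)\quad\text{as }N\to\infty .
\]
\end{itemize}
Suppose moreover that $p$ is twice differentiable, and consider the $N$ for which $\hth^{N}$ is well defined.
\begin{itemize}
\item[(ii)] The matrix $H_{N}(\hth^{N})$ is invertible for all large $N$. It is invertible for every $N$ if $D^{2}\log p$ is everywhere negative definite.
\item[(iii)] Let $N\geq1$ be such that $H_{N}(\hth^{N})$ is invertible. Assume that $p$ is of class $C^{2}$, or only that $H_{N}$ is continuous at $\hth^{N}$. Then there is $\eta_{N}>0$ such that the sequence \eqref{newton} is well defined and converges to $\hth^{N}$ whenever $|\hth_{0}-\hth^{N}|\leq\eta_{N}$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Since $G,w\in\cH$, Proposition \ref{quad} gives $\delta_{N}=O(e_{N}^{\alpha})$ and $m_{N}\to Q(\theta^{*})$. Apply Propositions \ref{exist}(i) and \ref{key}.

(ii) Differentiating the finite sum gives
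\[
\ip{H_{N}(\theta)u}{u}=\E\Big[q(\theta,\hX)\Big(\ip{s(\hX-\theta)}{u}^{2}+\ip{-D^{2}\log p(\hX-\theta)\,u}{u}\Big)\Big].
\]
Both terms in the inner parentheses are nonnegative, and the second claim follows. If $H_{N}(\hth^{N})u=0$ for a unit vector $u$, then $\ip{s(\hX-\hth^{N})}{u}=0$ a.s.\ on $\{F(\hX)\neq0\}$. Thus \eqref{transfer} implies
\[
\kappa-\delta_{N}\leq\E\big[w(\hX)\,\ip{s(\hX-\theta^{*})-s(\hX-\hth^{N})}{u}_{+}\big]\leq L\,m_{N}\,|\hth^{N}-\theta^{*}|^{\alpha}.
\]
By (i), this is impossible for large $N$.

(iii) This is the classical argument. Near $\hth^{N}$, the inverse $H_{N}(\theta)^{-1}$ exists and is bounded. As $h=\theta-\hth^{N}\to0$,
\[
D\hQ_{N}(\theta)=H_{N}(\hth^{N})h+o(|h|)=H_{N}(\theta)h+o(|h|),
\]
so $T(\theta)-\hth^{N}=o(|h|)$. It suffices to choose $\eta_{N}$ so that $T(\theta)$ is defined and $|T(\theta)-\hth^{N}|\leq|h|/2$ for $|h|\leq\eta_{N}$.
\end{proof}

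\begin{rem}
For optimal grids, Zador's theorem \cite{GL} gives $e_{N}=O(N^{-1/d})$ as soon as $X$ has a finite moment of some order greater than $2$. Hence $|\hth^{N}-\theta^{*}|=O(N^{-\alpha/d})$.
\end{rem}

\section{Illustrations}

Nothing in this section is used in the proof above.

\subsection{Examples}

\noindent\textbf{Basket options}: For the standard normal density, $s(x)=-x$ and $\alpha=1$. The algorithm then converges locally for every $N$ such that $F(\hX)$ is not a.s.\ zero. The payoff $F(x)=(\sum_{i}a_{i}e^{b_{i}x_{i}}-K)_{+}$, with $a_{i},b_{i}>0$, is used in the numerical experiments of \cite{FS}. It is not Lipschitz, but it belongs to $\cH$, so Theorem \ref{main} covers it.

\medskip

\noindent\textbf{Exponential power densities}: For $0<\alpha<1$, the density proportional to $e^{-|x|^{1+\alpha}}$ is not twice differentiable at the origin. It satisfies Assumption \ref{B} and has all exponential moments, so Theorem \ref{main}(i) still applies.

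\subsection{Two counterexamples for the Newton-Raphson algorithm}

We show that neither condition on $H_{N}$ can be removed from Theorem \ref{main}(iii), even under all the assumptions of \cite{FS}. Take $d=1$, $F\equiv1$ and $p=e^{-V}$. Here $V$ is even and twice differentiable, and $V'$ is Lipschitz, strictly increasing and unbounded. Then $X$ has all exponential moments and $|p''|/p=|V'^{2}-V''|\leq C(1+x^{2})$. So the assumptions of \cite[Theorem 2.4]{FS}, including \eqref{extra}, hold with $\alpha=1$.

For $N=1$ the optimal grid is $\{0\}$. Hence $\hQ_{1}(\theta)=e^{V(\theta)-V(0)}$, $\hth^{1}=0$ and
\[
T(\theta)=\theta-\frac{V'(\theta)}{V''(\theta)+V'(\theta)^{2}},\qquad\theta\neq0 .
\]
In both cases below, $T(\theta)/\theta$ is continuous on $(0,\infty)$ and takes values on both sides of $-1$ arbitrarily close to $0$. So there are arbitrarily small $\theta>0$ with $T(\theta)=-\theta$. As $T$ is odd, the algorithm started there alternates between $\theta$ and $-\theta$, and no $\eta_{1}$ exists.

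\medskip

\noindent\textbf{An invertible but discontinuous Hessian}: Let $V'(x)=5x+3x^{2}\sin(1/x)$ and $V'(0)=0$. Then $V''(0)=5$. For $x\neq0$ we have $-1/\pi\leq x\sin(1/x)\leq1$, so
\[
V''(x)=5+6x\sin(1/x)-3\cos(1/x)\in[\,2-6/\pi,\ 14\,]\subset(0,\infty).
\]
At $\theta=1/(k\pi)$, with $k$ a positive integer,
\[
\frac{T(\theta)}{\theta}=1-\frac{5}{5-3(-1)^{k}+25\theta^{2}} .
\]
This tends to $-3/2$ along even $k$ and to $3/8$ along odd $k$.

\medskip

\noindent\textbf{A continuous but singular Hessian}: Let $V''(x)=x^{2}\sin^{2}(1/x)$ and $V'(0)=V''(0)=0$. The function $V''$ is continuous, bounded, positive outside a countable set, and tends to $1$ at infinity. So $V$ has the required properties and $p$ is of class $C^{2}$. At $\theta=1/(k\pi)$ we have $T(\theta)/\theta=1-1/(\theta V'(\theta))$, which tends to $-\infty$. At $\theta=1/((k+\frac12)\pi)$ we have $V''(\theta)=\theta^{2}$ and $0<V'(\theta)\leq\theta^{3}/3$, so $T(\theta)/\theta\geq2/3$.

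\end{document}
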